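# On the number of limits needed to construct subgame perfect Nash equilibria in Stackelberg games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Subgame Perfect Nash Equilibrium (SPNE) of a Stackelberg game can be generated from the equilibria of perturbed games by taking limits, extracting a subsequence, and correcting the follower's limit strategy at one point. We ask whether a better perturbation could make the last two operations unnecessary. We consider continuous games on cubes in which the follower's cost is convex in his action. The perturbations depend continuously on the game and give unique, pointwise convergent best replies. No such method makes all the sequences of leader's equilibrium actions converge in every game. A method that never needs the correction exists if and only if the follower's action is one-dimensional. In each dimension, a single $C^\infty$ one-parameter family of games gives the negative results for all methods. On the other hand, two successive limits always suffice: every deterministic perfect-information game with compact action sets and continuous data has an SPNE of Baire class two, for any finite or infinite horizon. This class cannot be lowered, even for smooth three-stage games.

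**Keywords:** Subgame perfect Nash equilibrium; Stackelberg game; constructive method; perturbation; Baire class.

## 1 Introduction

In a two-player Stackelberg game a leader chooses an action, and a follower observes it and replies. If the follower has several best replies, he may break ties in a way that leaves the leader with no optimal action, even when the action sets are compact and the payoffs are smooth. So the construction of a subgame perfect Nash equilibrium (henceforth SPNE) requires more than backward induction. Two lines of research deal with this difficulty.

**SPNEs as limits.** Morgan and Patrone [11] made the follower's reply unique by Tikhonov regularization and let the regularization vanish. Proximal and entropic perturbations were used in [3] and [10]. Caruso, Ceparano and Morgan [5] brought these approaches into one procedure, valid for general perturbations, which is our starting point. It has two features beyond a passage to the limit. First, the equilibrium actions of the perturbed games are assumed to converge, and compactness ensures this only along a *subsequence*. Second, the limit of the follower's strategies is *corrected* at the leader's limit action. The examples in [3, 4] show that particular perturbations need this correction.

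**SPNEs from equilibrium paths.** For continuous perfect-information games with many stages, existence is due to Harris [7] and to Hellwig and Leininger [9], who obtain Borel measurable strategies; see also [2]. He and Sun [8] allow moves of Nature. The standard argument determines the equilibrium paths backwards and then selects among them forwards. To our knowledge, the least Baire class in which equilibrium strategies can be found has not been determined. This is the number of successive pointwise limits needed to reach them from continuous functions.

Since [5] leaves the perturbation free, it is natural to ask: *can the perturbation be chosen so that the subsequence, or the correction, is never needed?* We allow perturbations that depend on the whole game in any continuous way. Our first contribution is the answer for continuous games on cubes with a convex follower's problem (Theorem 2.2):

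- the subsequence cannot be avoided, in any dimension, even if the correction is allowed;
- the correction cannot be avoided if the follower has two or more variables, even if subsequences are allowed;
- the correction can be avoided if the follower has one variable.

Our second contribution is a matching upper bound (Theorem 5.1). Deterministic continuous perfect-information games with compact action sets have SPNEs of Baire class two, jointly in the history and in any parameter on which the game depends continuously. The class does not grow with the horizon, and it is optimal from three stages on. For these games, this replaces the Borel measurability given by [8, 9] with the exact class.

The idea of measuring a problem by the number of limits it requires is borrowed from Hansen's work on spectra [6]. Other pathologies of smooth bilevel problems, concerning their value functions, are studied in [1].

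Section 2 contains the framework and the main result. Its negative part is proved in Section 3 and its positive part in Section 4. Section 5 deals with an arbitrary horizon. Section 6 discusses the scope of the results and gives an example.

## 2 Perturbation methods

Let $U^L=[0,1]^{m_L}$ and $U^F=[0,1]^{m_F}$, with $m_L,m_F\ge1$, be the action sets of the leader and of the follower. Both players minimize. Let $\mathfrak G$ be the set of games $\Gamma=(J^L,J^F)$ such that $J^L,J^F\colon U^L\times U^F\to\mathbb R$ are continuous and $J^F(x,\cdot)$ is convex for any $x$. We endow $\mathfrak G$ with the uniform distance. The best reply correspondence

$$\mathcal B(\Gamma,x):=\operatorname*{arg\,min}_{y\in U^F}J^F(x,y)$$

has closed graph and nonempty convex values. A pair $(\bar x,\varphi)$, with $\varphi\colon U^L\to U^F$, is an SPNE of $\Gamma$ if

(SG1) $\varphi(x)\in\mathcal B(\Gamma,x)$ for any $x\in U^L$;

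(SG2) $J^L(\bar x,\varphi(\bar x))\le J^L(x,\varphi(x))$ for any $x\in U^L$.

The strong and the weak Stackelberg values are

$$v(\Gamma):=\min_{x}\min_{y\in\mathcal B(\Gamma,x)}J^L(x,y),\qquad w(\Gamma):=\inf_{x}\max_{y\in\mathcal B(\Gamma,x)}J^L(x,y).$$

Since $\mathcal B$ has closed graph, $v$ is lower semicontinuous and $w$ is upper semicontinuous. The leader's cost in any SPNE lies in $[v(\Gamma),w(\Gamma)]$.

### 2.1 Preliminaries on Baire classes

A map between separable metric spaces is of *class one* if the preimages of open sets are $F_\sigma$. It is of *class two* if they are countable unions of $G_\delta$ sets. Among maps with values in $\mathbb R$ or in a cube, those of class one are exactly the pointwise limits of continuous maps, and those of class two are exactly the pointwise limits of class one maps [12, Theorems 24.3 and 24.10]. Semicontinuous real functions are of class one. We use three standard facts.

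**Lemma 2.1.** *Let $M$ be a separable metric space.*

*(a) Let $M$ be compact, $f\colon M\to\mathbb R^d$ of class one, $\emptyset\ne D\subseteq M$ and $c>0$. Then some open set $O$ meets $D$ and satisfies $\operatorname{diam}f(\overline D\cap O)<c$.*

*(b) A set-valued map $S$ from $M$ to a compact metric space, with closed graph and nonempty values, has a selection of class one. If the values are subsets of $[0,1]$, then $\min S$ is lower semicontinuous.*

*(c) Let $M_1,M_2,\dots$ be $F_\sigma$ subsets of $M$. If each $f|_{M_k}$ is of class one and $f$ is continuous at each point outside $\bigcup_kM_k$, then $f$ is of class one.*

*Proof.* (a) By Baire's theorem [12, Theorem 24.14], $f|_{\overline D}$ has a point of continuity. Take a small neighborhood of it.

(b) The second assertion follows from the closed graph. For the first, take a continuous map $\pi$ from the Cantor set onto the target space, and select $\pi(\min\pi^{-1}(S(\cdot)))$.

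(c) For $V$ open, $f^{-1}(V)$ is the union of its interior and of the sets $M_k\cap f^{-1}(V)$. □

### 2.2 Main result

**Definition 2.1** A *perturbation method* is a sequence of continuous maps $\Gamma\mapsto\Gamma_n=(J^L_n,J^F_n)$ from $\mathfrak G$ to $\mathfrak G$ such that, for any $\Gamma\in\mathfrak G$:

(M1) $J^F_n\to J^F$ uniformly and, whenever $(x_n,y_n)\to(x,y)$,
$$\limsup_nJ^L_n(x,y_n)\le J^L(x,y)\le\liminf_nJ^L_n(x_n,y_n);$$

(M2) in $\Gamma_n$ the follower has a unique best reply $\chi_n(\Gamma,x)$ to each $x$;

(M3) for each $x$, the sequence $\chi_n(\Gamma,x)$ has a limit $\bar\chi(\Gamma,x)$.

Condition (M1) is hypothesis (H) of [5] in our setting. Its second part is called there *partial continuous convergence*. By [5, Propositions 3.1 and 3.2], one obtains a method by adding $\alpha_nC^L$ to $J^L$ and $\beta_nC^F$ to $J^F$, where $C^L,C^F$ are continuous, $C^F(x,\cdot)$ is strictly convex, and $\alpha_n\ge0$, $\beta_n>0$ tend to $0$. This includes the Tikhonov and entropic regularizations.

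For any method, $\chi_n$ is continuous on $\mathfrak G\times U^L$, so $\bar\chi$ is of class one. The leader's equilibrium actions in $\Gamma_n$ form the nonempty set

$$S_n(\Gamma):=\operatorname*{arg\,min}_{x\in U^L}J^L_n(x,\chi_n(\Gamma,x)),$$

and $S_n$ has closed graph. Theorem 2.1 of [5], applied to a subsequence, reads as follows.

**Theorem 2.1** ([5]). *Let $x_n\in S_n(\Gamma)$ and let $(\bar x,\bar y)$ be a cluster point of $(x_n,\chi_n(\Gamma,x_n))_n$. Set $\widehat\chi(\bar x):=\bar y$, and $\widehat\chi(x):=\bar\chi(\Gamma,x)$ for $x\neq\bar x$. Then $(\bar x,\widehat\chi)$ is an SPNE of $\Gamma$.*

Our main result determines when the cluster point and the correction at $\bar x$ can be dispensed with.

**Theorem 2.2.** *For any $m_L,m_F\ge1$ there is a family $(\Gamma^\omega)_{\omega\in[0,1]}\subseteq\mathfrak G$, with payoffs that are $C^\infty$ in $(\omega,x,y)$, such that for every perturbation method:*

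*(i) for some $\omega$, there is a sequence $x_n\in S_n(\Gamma^\omega)$ that does not converge;*

*(ii) if $m_F\ge2$, then for some $\omega$ the limit $\bar\chi(\Gamma^\omega,\cdot)$ is not the follower's strategy of any SPNE of $\Gamma^\omega$.*

*In contrast:*

*(iii) if $m_F=1$, there is a perturbation method such that $(\bar x,\bar\chi(\Gamma,\cdot))$ is an SPNE of $\Gamma$, for any $\Gamma\in\mathfrak G$ and any cluster point $\bar x$ of any sequence $x_n\in S_n(\Gamma)$.*

## 3 A family of games on which one limit is not enough

In this section, a *ball* is an open Euclidean ball with rational center and radius whose closure lies in the interior of $U^L$. The ball concentric with $V$ and with half its radius is denoted by $V/2$. The letters $I,Z$, possibly with primes, denote nondegenerate closed subintervals of $[0,1]$ with rational endpoints, and

$$Q(I,Z):=\{y\in U^F\mid y_1\in I,\ y_2\in Z\}.$$

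The condition on $y_2$ is dropped if $m_F=1$. We fix the following $C^\infty$ functions.

- A convex function $\vartheta\colon\mathbb R\to\mathbb R$ that is zero on $]-\infty,0]$ and positive elsewhere.
- For all rationals $c\neq d$, a monotone function $\tau_{c,d}\colon\mathbb R\to[0,1]$ with $\tau_{c,d}(c)=1$ and $\tau_{c,d}(d)=0$.
- For each set $G$ of the form $V$ or $V\setminus\overline{V'}$, with $V,V'$ balls, a function $\zeta_G\ge0$ that is positive exactly on $G$.
- For each ball $V$, with center $z$ and radius $R$, the function $\rho_V(x):=\int_{\|x-z\|/R}^{\infty}\kappa(s)\,ds$. Here $\kappa\ge0$ is $C^\infty$, has integral one, and is positive exactly on $\bigcup_{i\ge1}\,]\frac12+\frac1{2i+1},\frac12+\frac1{2i}[$.

Thus $\rho_V$ is radially nonincreasing, vanishes outside $V$, and equals $1$ exactly on $\overline{V/2}$. It is constant on each of a sequence of open spherical shells in $V\setminus\overline{V/2}$, and these constant values tend to $1$.

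The *elementary perturbations* are the countably many pairs

$$(\tau_{c,d}(y_1),0),\qquad(-\rho_V(x),0),\qquad(-\rho_V(x)\tau_{c,d}(y_2),0),\qquad\big(0,\zeta_G(x)\vartheta(\pm(y_i-c))\big),$$

with $c,d$ rational. The third type is present only if $m_F\ge2$. We call a perturbation of the last type a *cut*, and write it $(G;y_i\le c)$ or $(G;y_i\ge c)$ according to the sign.

Suppose that the best reply set of each $x\in G$ meets the indicated half-space. Then adding *any* positive multiple of the cut replaces these sets with their intersections with the half-space, and leaves the other best reply sets unchanged. This proviso holds for every cut used below.

Let $(\Phi_k)_{k\ge1}$ list the elementary perturbations, each one infinitely many times. Let $\mathcal C$ be the Cantor set of the numbers $\omega=\sum_k2\omega_k3^{-k}$ with $\omega_k\in\{0,1\}$. Let $\mathcal C_0$ consist of those with finitely many nonzero digits. Choose $C^\infty$ functions $\eta_k\colon[0,1]\to[0,1]$ with $\eta_k(\omega)=\omega_k$ on $\mathcal C$, and define

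$$\Gamma^\omega=(J^L_\omega,J^F_\omega):=\sum_{k\ge1}\gamma_k\,\eta_k(\omega)\,\Phi_k. \tag{1}$$

Here $\gamma_k\in\,]0,2^{-k}]$ is so small that all derivatives of order at most $k$ of the $k$-th term are bounded by $2^{-k}$. The payoffs are then $C^\infty$ in $(\omega,x,y)$, and $\Gamma^\omega\in\mathfrak G$. We write $\mathcal B_\omega(x):=\mathcal B(\Gamma^\omega,x)$.

Changing a far digit from $0$ to $1$ gives the only other property of (1) that we need:

**(R)** *for any $\omega\in\mathcal C_0$ and any elementary perturbation $\Phi$, there are $\omega'\in\mathcal C_0$ and $\epsilon>0$ such that $\Gamma^{\omega'}=\Gamma^\omega+\epsilon\Phi$, with $|\omega'-\omega|$ and $\epsilon$ as small as we wish.*

Perturbations are always applied by means of (R). In particular, if finitely many cuts bring $\omega$ into a set whenever they are small enough, then $\omega$ belongs to the closure of that set.

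**Proposition 3.1.** *Let $\varphi\colon\mathcal C\times U^L\to U^F$ be of class one, with $\varphi(\omega,x)\in\mathcal B_\omega(x)$ everywhere. Set $\psi(\omega,x):=J^L_\omega(x,\varphi(\omega,x))$.*

*(i) For any class one map $a\colon\mathcal C\to U^L$, there are $\omega\in\mathcal C$ and $x\ne a(\omega)$ such that $\psi(\omega,x)<J^L_\omega(a(\omega),y)$ for all $y\in\mathcal B_\omega(a(\omega))$.*

*(ii) If $m_F\ge2$, there is $\omega\in\mathcal C$ such that $\psi(\omega,\cdot)$ has no minimizer.*

The proof uses Lemma 2.1(a) at two levels. At the inner level, it shows that a class one rule must overlook some small improvement for the leader. The follower then has to deter the leader from that improvement, and we can arrange on which side of the cube the deterring replies lie. This contradicts the lemma at the outer level.

*Proof.* *Step 1: common part.* Call $(\omega,x)\in\mathcal C_0\times U^L$ *flat* if there are a ball $U\ni x$, an interval $I$ whose interior contains $[\frac13,\frac23]$, and an interval $Z$, such that for any $x'\in U$

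$$Q(I,Z)\subseteq\mathcal B_\omega(x')\qquad\text{and}\qquad J^L_\omega(x',\cdot)=v(\Gamma^\omega)\ \text{ on }Q(I,Z).$$

The set $\mathcal F$ of flat pairs is nonempty, because $\Gamma^0=(0,0)$. By Lemma 2.1(a), there is an open set $O$ meeting $\mathcal F$ such that either $\varphi_1\ge\frac13$ on all of $\overline{\mathcal F}\cap O$, or $\varphi_1\le\frac23$ on all of it. The second case is treated like the first, with the two ends of $I$ exchanged. So assume that

$$\varphi_1\ge\tfrac13\quad\text{on }\overline{\mathcal F}\cap O. \tag{2}$$

Take $(\omega^0,x^0)\in\mathcal F\cap O$, with data $U$, $I=[e,e']$ and $Z$. After shrinking $U$, there is an open neighborhood $\Omega$ of $\omega^0$ in $\mathcal C$ with $\Omega\times U\subseteq O$. Fix a rational $c\in\,]e,\frac13[$ and set

$$v_0:=v(\Gamma^{\omega^0}),\qquad h:=\tau_{e,c},\qquad I':=[c,e'].$$

Then $h(e)=1$, $h=0$ on $I'$, and $h(y_1)>0$ implies $y_1<\frac13$.

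Starting from $\omega^0$ and staying in $\Omega$, apply cuts on $U$ that reduce the best reply sets there to $Q(I,Z)$. Then add $\epsilon h(y_1)$ to the leader's cost. This $\epsilon>0$ is fixed from now on.

For a ball $V\subseteq U$, say that $\omega\in\mathcal C_0\cap\Omega$ is *prepared on* $(V,Z')$ if $v(\Gamma^\omega)=v_0$ and, for any $x\in V$,

$$\mathcal B_\omega(x)=Q(I,Z')\qquad\text{and}\qquad J^L_\omega(x,y)=v_0+\epsilon h(y_1)\ \text{ for }y\in Q(I,Z').$$

The parameter just constructed is prepared on $(U,Z)$.

*Step 2: proof of (i).* Suppose that (i) fails for some $a$. Fix balls $U_0,U_1\subseteq U$ at positive distance from each other. Let $\mathcal D$ be the set of parameters that are prepared both on $(V_0,Z)$ and on $(V_1,Z)$, for some balls $V_0\subseteq U_0$ and $V_1\subseteq U_1$. It is nonempty by Step 1. By Lemma 2.1(a), there are an open set $\Omega'\subseteq\Omega$ meeting $\mathcal D$ and an index $i\in\{0,1\}$ such that

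$$a(\omega)\notin U_i\quad\text{for any }\omega\in\overline{\mathcal D}\cap\Omega'. \tag{3}$$

Take $\omega\in\mathcal D\cap\Omega'$ and two disjoint balls $V,V'$ in the corresponding $V_i$. Add $-\delta\rho_V(x)$ to the leader's cost, with $0<\delta\le\epsilon$, so as to obtain a parameter $\omega^*\in\Omega'$.

Apply to $\omega^*$ the cut $(V;y_1\le e)$. In the resulting game, every best reply to $x\in V$ costs the leader at least $v_0+\epsilon-\delta\ge v_0$. Outside $V$, the game coincides with $\Gamma^\omega$. So the resulting parameter is prepared on $(V',Z)$ and on $(V_{1-i},Z)$, and therefore $\omega^*\in\overline{\mathcal D}$.

By (3), $a(\omega^*)\notin V$. Hence, in $\Gamma^{\omega^*}$, every best reply to $a(\omega^*)$ costs the leader at least $v_0$. Let $x$ be the center of $V$. Since (i) fails,

$$v_0\le\psi(\omega^*,x)=v_0+\epsilon h(\varphi_1(\omega^*,x))-\delta,$$

and so $\varphi_1(\omega^*,x)<\frac13$. But $v(\Gamma^{\omega^*})=v_0-\delta$, so the pair $(\omega^*,x)\in O$ is flat, with data $V/2$, $I'$ and $Z$. This contradicts (2).

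*Step 3: proof of (ii).* Suppose that every $\psi(\omega,\cdot)$ has a minimizer. Fix $p<q$ in the interior of $Z$. Let $\mathcal D$ now be the nonempty set of pairs $(\omega,x)$ such that $\omega$ is prepared on some $(V,Z')$ with $x\in V$ and $p,q\in\operatorname{int}Z'$.

By Lemma 2.1(a), there is an open set $O'\subseteq\Omega\times U$ meeting $\mathcal D$ such that either $\varphi_2>p$ on all of $\overline{\mathcal D}\cap O'$, or $\varphi_2<q$ on all of it. The two cases are again symmetric, so assume that

$$\varphi_2>p\quad\text{on }\overline{\mathcal D}\cap O'. \tag{4}$$

Take a pair in $\mathcal D\cap O'$, with parameter $\omega$ and data $V$ and $Z'=[p_0,q_0]$. After shrinking $V$, there is an open neighborhood $\Omega'$ of $\omega$ with $\Omega'\times V\subseteq O'$. Choose rationals $p_1,p_2$ with $p_0<p_1<p_2<p$, and set $g:=\tau_{p_1,p_2}$ and $W:=V/2$.

Apply the cut $(V\setminus\overline W;y_2\le p_1)$ and add $-\delta\rho_V(x)g(y_2)$ to the leader's cost, with $0<\delta\le\epsilon$, so as to obtain $\omega^*\in\Omega'$. The set $\mathcal B_{\omega^*}(x)$ equals $Q(I,Z')$ on $\overline W$ and $Q(I,[p_0,p_1])$ on $V\setminus\overline W$. Moreover,

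$$J^L_{\omega^*}(x,y)=v_0+\epsilon h(y_1)-\delta\rho_V(x)g(y_2)\quad\text{for }x\in V,\ y\in\mathcal B_{\omega^*}(x). \tag{5}$$

Outside $V$, every best reply costs the leader at least $v_0$.

We claim that $\psi(\omega^*,\cdot)\ge v_0$ on $\overline W$. Given $x\in W$, take a ball $W'\ni x$ with $\overline{W'}\subseteq W$. Apply to $\omega^*$ the cuts $(W;y_2\ge p_2)$ and $(V\setminus\overline{W'};y_1\le e)$. The remaining best replies satisfy $g(y_2)=0$ over $\overline{W'}$ and $h(y_1)=1$ over $V\setminus\overline{W'}$. By (5), the resulting parameter is prepared on $(W',[p_2,q_0])$. Thus $(\omega^*,x)\in\overline{\mathcal D}$ for any $x\in W$, and hence for any $x\in\overline W$. These pairs belong to $O'$, so (4) gives $g(\varphi_2(\omega^*,x))=0$. The claim follows from (5).

On $V\setminus\overline W$ we have

$$\psi(\omega^*,x)=v_0+\epsilon h(\varphi_1(\omega^*,x))-\delta\rho_V(x)>v_0-\delta. \tag{6}$$

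So $\psi(\omega^*,\cdot)>v_0-\delta$ everywhere. Since its minimum $\mu$ is attained, $\mu>v_0-\delta$.

Choose a shell in $V\setminus\overline W$ on which $\rho_V$ has a constant value $r$ with $v_0-\delta r<\mu$. Choose a ball $V'$ concentric with $V$ whose boundary lies in the shell, and a ball $U'$ in the shell that is disjoint from $V'$. Let $x\in U'$. From (6) and $\psi(\omega^*,x)\ge\mu$ we get $h(\varphi_1(\omega^*,x))>0$, so $\varphi_1(\omega^*,x)<\frac13$.

Finally, apply to $\omega^*$ the cut $(V';y_1\le e)$. Best replies over $V'$ now cost the leader at least $v_0$, while $\rho_V\le r$ outside $V'$. So the strong value of the resulting game is $v_0-\delta r$, and the resulting parameter forms a flat pair with $x$, with data $U'$, $I'$ and $[p_0,p_1]$. Therefore $(\omega^*,x)\in\overline{\mathcal F}\cap O$, which contradicts (2). □

*Proof of Theorem 2.2 (i) and (ii).* The map $\varphi(\omega,x):=\bar\chi(\Gamma^\omega,x)$ is of class one, and it selects best replies by (M1). So (ii) follows from Proposition 3.1(ii).

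Suppose that (i) fails. By interlacing sequences, we see that all sequences $x_n\in S_n(\Gamma^\omega)$ have the same limit $a(\omega)$. For an open set $V\subseteq U^L$, let $F_k:=\{x\mid\operatorname{dist}(x,U^L\setminus V)\ge1/k\}$. Then

$$a^{-1}(V)=\bigcup_{k,l}\ \bigcap_{n\ge l}\{\omega\mid S_n(\Gamma^\omega)\cap F_k\neq\emptyset\}.$$

This set is $F_\sigma$, because each $S_n$ has closed graph. So $a$ is of class one. By Theorem 2.1, for each $\omega$ there is $\bar y\in\mathcal B_\omega(a(\omega))$ with $J^L_\omega(a(\omega),\bar y)\le\psi(\omega,x)$ for all $x\neq a(\omega)$. This contradicts Proposition 3.1(i). □

## 4 A method without correction for a scalar follower

Throughout this section $m_F=1$. A best reply set is then an interval, so it is either a singleton or contains a rational number.

Let $(r_j,T_j)_{j\ge1}$ list the pairs in which $r_j\in[0,1]$ is rational and $T_j$ is $[0,r_j]$ or $[r_j,1]$. On the closed set $M_j:=\{(\Gamma,x)\mid r_j\in\mathcal B(\Gamma,x)\}$, define the lower semicontinuous function

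$$\lambda_j(\Gamma,x):=\min\{J^L(x,y)\mid y\in\mathcal B(\Gamma,x)\cap T_j\},$$

and let $\xi_j(\Gamma,x)$ be the minimizer farthest from $r_j$.

Let $v_j(\Gamma)$ be the minimum of $\lambda_j(\Gamma,x)$ over the $x$ with $(\Gamma,x)\in M_j$, or $+\infty$ if there is no such $x$. Then $v_j$ is lower semicontinuous, so the sets $\{v_j\le w\}$ are closed. Hence

$$\iota(\Gamma):=\inf\{j\mid v_j(\Gamma)\le w(\Gamma)\}\in\{1,2,\dots,\infty\}$$

is lower semicontinuous. Set $\mu(\Gamma):=v_{\iota(\Gamma)}(\Gamma)$ if $\iota(\Gamma)<\infty$, and $\mu(\Gamma):=v(\Gamma)$ otherwise. Note that $v\le\mu\le w$. If $\iota(\Gamma)=j<\infty$, the set

$$X(\Gamma):=\{x\mid(\Gamma,x)\in M_j,\ \lambda_j(\Gamma,x)\le\mu(\Gamma)\}$$

is nonempty. Finally, consider the open set

$$\mathcal N:=\Big\{(\Gamma,x)\ \Big|\ \min_{y\in\mathcal B(\Gamma,x)}J^L(x,y)>w(\Gamma)\Big\}.$$

Writing $j=\iota(\Gamma)$, define

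$$\varphi(\Gamma,x):=\begin{cases}\min\mathcal B(\Gamma,x),&\text{if }j=\infty\text{ or }(\Gamma,x)\in\mathcal N,\\ \xi_j(\Gamma,x),&\text{if }j<\infty\text{ and }(\Gamma,x)\in M_j\setminus\mathcal N,\\ \min\{y\in\mathcal B(\Gamma,x)\mid J^L(x,y)\ge v_j(\Gamma)\},&\text{otherwise.}\end{cases} \tag{7}$$

The last set is nonempty because $v_j(\Gamma)\le w(\Gamma)$.

**Proposition 4.1.** *With the above notation:*

*(i) if $\iota(\Gamma)=\infty$ and $(\Gamma,x)\notin\mathcal N$, then $\mathcal B(\Gamma,x)$ is a singleton;*

*(ii) $\varphi$ and $\mu$ are of class one;*

*(iii) $J^L(x,\varphi(\Gamma,x))\ge\mu(\Gamma)$ for all $(\Gamma,x)$, with equality if $\iota(\Gamma)<\infty$ and $x\in X(\Gamma)$.*

*Proof of (i).* There is $y\in\mathcal B(\Gamma,x)$ with $J^L(x,y)\le w(\Gamma)$. If $\mathcal B(\Gamma,x)$ is not a singleton, there is $j$ with $r_j\in\mathcal B(\Gamma,x)$ and $y\in T_j$. Then $v_j(\Gamma)\le w(\Gamma)$, a contradiction.

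*Proof of (ii).* Let $T_j=[0,r_j]$ and $c\in[0,r_j]$. Since best reply sets are intervals, a point of $M_j$ satisfies $\xi_j(\Gamma,x)\le c$ if and only if

$$J^L(x,y)\le\min_{z\in[c,r_j]}J^L(x,z)\quad\text{for some }y\in\mathcal B(\Gamma,x)\cap[0,c].$$

This is a closed condition, so $\xi_j$ is lower semicontinuous on $M_j$. Symmetrically, $\xi_j$ is upper semicontinuous if $T_j=[r_j,1]$.

By Lemma 2.1(b), the expressions in the first and third lines of (7) are lower semicontinuous. For the third line we fix $j$ and use the lower semicontinuity of $v_j$. So $\varphi$ is of class one on $\mathcal N$ and, for each finite $j$, on the domains of the second and third lines. Each of these sets is the intersection of an open and a closed set, and hence is $F_\sigma$.

At the remaining points, $\mathcal B$ is a singleton by (i). Since $\mathcal B$ has closed graph, every selection of $\mathcal B$ is continuous at such points. Lemma 2.1(c) shows that $\varphi$ is of class one.

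The function $\mu$ is lower semicontinuous on each $F_\sigma$ set $\{\iota=j\}$ with $j<\infty$. If $\iota(\Gamma)=\infty$, apply (i) to an action $x$ at which $v(\Gamma)$ is attained: this gives $w(\Gamma)=v(\Gamma)$. From $v\le\mu\le w$ and the semicontinuity of $v$ and $w$, it follows that $\mu$ is continuous at $\Gamma$. Lemma 2.1(c) applies again.

*Proof of (iii).* The inequality is immediate in each line of (7). If $x\in X(\Gamma)$ and $j=\iota(\Gamma)$, then $\lambda_j(\Gamma,x)=\mu(\Gamma)\le w(\Gamma)$. So the second line applies, and equality holds. □

It remains to obtain $\varphi$ from perturbed games in such a way that the leader's equilibrium actions accumulate only at best replies to it.

*Proof of Theorem 2.2 (iii).* By Proposition 4.1(ii) and the lower semicontinuity of $\iota$, there are continuous maps

$$\varphi_n\colon\mathfrak G\times U^L\to[0,1],\qquad\mu_n\colon\mathfrak G\to\mathbb R,\qquad t_n\colon\mathfrak G\to[1,+\infty[$$

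that converge pointwise to $\varphi$, $\mu$ and $\iota$, respectively. We omit the argument $\Gamma$ from now on.

*Step 1: the follower.* Set

$$J^F_n(x,y):=J^F(x,y)+\tfrac1n(y-\varphi_n(x))^2.$$

Then $J^F_n\to J^F$ uniformly and (M2) holds. Comparing $\chi_n(x)$ with the minimizer $\varphi(x)$ of $J^F(x,\cdot)$ gives $|\chi_n(x)-\varphi_n(x)|\le|\varphi(x)-\varphi_n(x)|$. So (M3) holds, with $\bar\chi=\varphi$.

*Step 2: the leader.* Let $\Delta(x,y):=J^F(x,y)-\min J^F(x,\cdot)$ and, for integers $j\ge1$,

$$D_j(x,s):=\Delta(x,r_j)+\min_{y\in T_j}\big\{\Delta(x,y)+(J^L(x,y)-s)^+\big\}.$$

Define $D_t$ for real $t\ge1$ by affine interpolation between consecutive integers. Set

$$d_n(x):=D_{t_n}(x,\mu_n),\qquad\psi_n(x):=J^L(x,\chi_n(x)),$$

$$\varepsilon_n:=\tfrac1n+\min_x\big\{(\psi_n(x)-\mu_n)^++d_n(x)\big\},\qquad\alpha_n:=\min\{1/t_n,\sqrt{\varepsilon_n}\},$$

$$J^L_n(x,y):=J^L(x,y)+(\mu_n-\psi_n(x))^++\alpha_nd_n(x). \tag{8}$$

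All these quantities are continuous in $(\Gamma,x)$, so $\Gamma\mapsto\Gamma_n$ is continuous.

Fix $\Gamma$. The functions $d_n$ are nonnegative and uniformly bounded. If $\iota=\infty$, then $\alpha_n\le1/t_n\to0$. If $\iota=j<\infty$, then $d_n$ converges uniformly to $D_j(\cdot,\mu)$, whose zero set is $X(\Gamma)$. Evaluating at a point of $X(\Gamma)$ and using Proposition 4.1(iii), we get $\varepsilon_n\to0$. In this case $\alpha_n=\sqrt{\varepsilon_n}$ for large $n$, and again $\alpha_n\to0$.

Moreover, $\lim_n\psi_n(x)\ge\mu$ for any $x$, by Proposition 4.1(iii). So the terms added in (8) are nonnegative, do not depend on $y$, and tend to $0$ at each fixed $x$. This proves (M1).

*Step 3: no correction is needed.* Let $\bar x$ be a cluster point of a sequence $x_n\in S_n(\Gamma)$. Suppose first that $\iota<\infty$. We have

$$J^L_n(x,\chi_n(x))=\mu_n+(\psi_n(x)-\mu_n)^++\alpha_nd_n(x).$$

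Since $x_n$ minimizes this expression and $\alpha_n\le1$, it follows that $\alpha_nd_n(x_n)\le\varepsilon_n$. Thus $d_n(x_n)\le\sqrt{\varepsilon_n}$ for large $n$, and $\bar x\in X(\Gamma)$. By Proposition 4.1(iii), $(\bar x,\varphi)$ is an SPNE.

Now suppose that $\iota=\infty$. By Theorem 2.1, $(\bar x,\widehat\chi)$ is an SPNE for some $\widehat\chi$ that agrees with $\varphi$ outside $\bar x$. The leader's cost in it is at most $w(\Gamma)$, so $(\Gamma,\bar x)\notin\mathcal N$. By Proposition 4.1(i), $\mathcal B(\Gamma,\bar x)$ is a singleton. Therefore $\widehat\chi=\varphi$. □

## 5 Two limits are enough for any horizon

We now drop convexity and allow constraints and any number of stages. Let $H_0$ be a separable metric space of initial states. For $t\ge1$, let $A_t$ be a compact metric space. Let $\mathcal K_t\colon H_{t-1}\rightrightarrows A_t$ be lower semicontinuous, with closed graph and nonempty values. Its graph $H_t$ is the set of histories of length $t$.

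A *play* is an element $p=(p_0,p_1,\dots)$ of $H_0\times\prod_tA_t$ all of whose initial segments are histories. At stage $t$, a given player observes $h\in H_{t-1}$ and chooses an action in $\mathcal K_t(h)$. This player's cost $J_t$ is a real function on plays, continuous for the product topology. A player may move at several stages. A finite horizon corresponds to sets $A_t$ that are eventually singletons.

A strategy profile is a sequence of selections $\sigma_t$ of $\mathcal K_t$. It is an SPNE if no player gains by deviating after any history.

**Theorem 5.1.** *Every such game has an SPNE in which each $\sigma_t$ is of class two. More precisely, $H_{t-1}$ is a countable union of $G_\delta$ sets on each of which $\sigma_t$ is of class one.*

Step 1 below is the classical backward construction (see [2, 7, 8, 9]), included for completeness. The new point is Step 2. A deviation is not punished as hard as possible, but only up to a threshold that is continuous on each piece of a countable partition. This keeps the class from growing with $t$.

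*Proof.* We use repeatedly the following compactness property. If $h_k\to h$ in $H_t$ and the play $p^k$ extends $h_k$, then a subsequence of $(p^k)_k$ converges to a play extending $h$.

*Step 1: backward induction.* For $t\ge n$ and $h\in H_t$, let $E^n_t(h)$ be the set of plays extending $h$. For $t=n,n-1,\dots,1$, let $E^n_{t-1}(h)$ be the set of plays $p$ extending $h$ such that

$$p\in E^n_t(h,p_t)\qquad\text{and}\qquad J_t(p)\le\max_{E^n_t(h,x)}J_t\ \text{ for all }x\in\mathcal K_t(h).$$

By induction, these maps have nonempty values and closed graph. Indeed, $E^n_{t-1}(h)$ contains any minimizer of $J_t$ over the compact set $\bigcup_{x\in\mathcal K_t(h)}E^n_t(h,x)$. The inequalities pass to the limit because $\mathcal K_t$ is lower semicontinuous and the maximum is upper semicontinuous in $(h,x)$.

The recursion is monotone, so $E^{n+1}_t\subseteq E^n_t$. Hence $E_t:=\bigcap_nE^n_t$ has closed graph and nonempty compact values. By compactness, it satisfies:

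**(E)** *if $p\in E_{t-1}(h)$, then $p\in E_t(h,p_t)$, and for each $x\in\mathcal K_t(h)$ some $p'\in E_t(h,x)$ has $J_t(p')\ge J_t(p)$.*

*Step 2: thresholds.* We construct recursively $\sigma_t$, a map $P_t\subseteq E_t$ with nonempty values, and a countable partition of $H_t$ into $G_\delta$ sets. The restriction of $P_t$ to each piece will have closed graph relative to that piece. Start with $P_0:=E_0$ and the trivial partition.

Let $D$ be a piece of $H_{t-1}$. On $D$, the function $\ell(h):=\min_{P_{t-1}(h)}J_t$ is lower semicontinuous, and $u(h):=\max_{P_{t-1}(h)}J_t$ is upper semicontinuous. List the rationals as $(q_k)_k$. The sets $F_k:=\{h\in D\mid\ell(h)\le q_k\le u(h)\}$ are closed in $D$. So

$$D_k:=F_k\setminus\bigcup_{i<k}F_i\qquad\text{and}\qquad D_\infty:=D\setminus\bigcup_kF_k$$

form a partition of $D$ into $G_\delta$ sets. Put $\theta:=q_k$ on $D_k$. On $D_\infty$ we have $\ell=u$, and we let $\theta$ be this common value. Then $\ell\le\theta\le u$, and $\theta$ is continuous on each of the new pieces.

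Let $D'$ be one of these pieces. On $D'$, the map

$$P'(h):=\{p\in P_{t-1}(h)\mid J_t(p)\le\theta(h)\}$$

has closed graph and nonempty values, and so does $h\mapsto\{p_t\mid p\in P'(h)\}$. Let $\sigma_t$ on $D'$ be a class one selection of the latter map, given by Lemma 2.1(b). On $\widetilde D:=\{(h,x)\in H_t\mid h\in D'\}$, define

$$P_t(h,x):=\begin{cases}\{p\in P'(h)\mid p_t=x\},&\text{if }x=\sigma_t(h),\\ \{p\in E_t(h,x)\mid J_t(p)\ge\theta(h)\},&\text{if }x\ne\sigma_t(h).\end{cases} \tag{9}$$

By (E) and $\theta\le u$, these sets are nonempty and contained in $E_t(h,x)$.

The set $\{x\neq\sigma_t(h)\}$ is $F_\sigma$ in $\widetilde D$. Indeed, it is the union of the sets $\widetilde D\cap(\sigma_t^{-1}(V)\times V')$, where $V,V'$ are disjoint members of a countable base of $A_t$. So it splits into countably many differences of relatively closed sets, and its complement in $\widetilde D$ is $G_\delta$. These sets are $G_\delta$ in $H_t$, and we take them as the new pieces. On each of them only one line of (9) applies, so $P_t$ has closed graph there. This completes the recursion.

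The preimage under $\sigma_t$ of an open set is a countable union of relatively closed subsets of $G_\delta$ sets. So $\sigma_t$ is of class two.

*Step 3: equilibrium.* Let $\pi(h)$ be the play generated by $(\sigma_t)_t$ from $h\in H_{t-1}$. Along this play, the nonempty compact sets

$$P_{t-1}(h)\supseteq P_t(h,\sigma_t(h))\supseteq\cdots$$

are nested. Their intersection is nonempty and can contain only $\pi(h)$, so $\pi(h)$ belongs to all of them. Since this holds for every history, (9) gives

$$J_t(\pi(h))\le\theta(h)\le J_t(\pi(h,x))\qquad\text{for any }x\in\mathcal K_t(h)\setminus\{\sigma_t(h)\}.$$

So no deviation at a single stage is profitable. By backward induction, no deviation at finitely many stages is profitable. By continuity of the costs, no deviation at all is profitable. □

**Corollary 5.2.**

*(i) There are maps $a\colon\mathfrak G\to U^L$ and $\varphi\colon\mathfrak G\times U^L\to U^F$, each an iterated pointwise limit $\lim_k\lim_n$ of continuous maps, such that $(a(\Gamma),\varphi(\Gamma,\cdot))$ is an SPNE of $\Gamma$ for any $\Gamma\in\mathfrak G$. This is false with a single limit.*

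*(ii) Consider the games of this section that have a single initial state. Every two-stage game has an SPNE of class one. There is a three-stage game, with all action sets equal to $[0,1]$ and $C^\infty$ costs, that has no SPNE of class one.*

*Proof.* (i) Apply Theorem 5.1 with $H_0=\mathfrak G$ and two stages. The last assertion follows from Proposition 3.1(i).

(ii) With two stages, let $(\bar x,\bar y)$ minimize the first mover's cost over the graph of the second mover's best replies. Take a class one selection of best replies and change its value at $\bar x$ to $\bar y$. This gives an SPNE, which is of class one by Lemma 2.1(c).

For three stages, let a first player with constant cost choose $\omega\in[0,1]$. Let two other players then play the game (1) with $m_L=m_F=1$. By Proposition 3.1(i), their equilibrium strategies cannot both be of class one. □

## 6 Concluding discussion and illustrative example

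Proposition 3.1 uses nothing about a construction except the Baire class of its output. So it also applies to perturbations of the action sets, and to schemes that use derivatives of the payoffs, whenever the $n$-th approximation is continuous in $(\omega,x)\in\mathcal C\times U^L$. In particular, a continuous rule for choosing the leader's actions, exact or approximate, cannot restore convergence to an SPNE in every game.

The negative results concern methods that have to work on the whole family (1), where the leader's cost need not be convex in $y$. They do not exclude better behavior on smaller classes of games. The method of Section 4 is an existence result, and we do not claim that it is numerically practical. Its perturbation (8) is shown to converge only in the partial continuous sense of [5]. We do not know whether uniform convergence can be achieved.

**Example 6.1** Let $m_L=m_F=1$, $J^L(x,y)=x-y$ and $J^F(x,y)=-xy$. The best reply set is $[0,1]$ at $x=0$ and $\{1\}$ elsewhere.

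With the Tikhonov term $y^2/(2n)$ we get $\chi_n(x)=\min\{nx,1\}$, and the leader plays $1/n$ for $n\ge2$. The limit strategy equals $0$ at $x=0$ and $1$ elsewhere. Against it, the leader's cost has infimum $-1$, which is not attained. So the correction is needed.

In the construction of Section 4 we have $v(\Gamma)=w(\Gamma)=-1$, and $(\Gamma,x)\in\mathcal N$ exactly when $x>0$. The index $\iota(\Gamma)$ is the first $j$ with $1\in T_j$. For this index, $\xi_j(\Gamma,0)=1$ and $X(\Gamma)=\{0\}$. So the follower's strategies converge pointwise to the constant $1$, and the leader's actions converge to $0$. The limit is the unique SPNE of $\Gamma$. By Theorem 2.2(ii), no method can avoid the correction in all games once the follower has a second variable.
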